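# Three Thresholds for Empirical Bayes Confidence Regions Under Weak Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many related populations a valid empirical Bayes confidence region needs in order to be as short as the oracle's. Each of $K$ populations supplies a Gaussian estimate whose known standard error is $\sigma$ times the scale of the prior, with $\sigma\to\infty$. The target is unobserved, or is observed with at most comparable precision. For continuous prior densities satisfying a mild regularity condition, the oracle length is attainable if and only if $\log K/r(\sigma)\to\infty$. Here $r(\sigma)=\log\sigma$ if the prior is determined by its moments, $r(\sigma)=\sigma^{2/3}$ if it has one light and one sufficiently heavy tail, and $r(\sigma)=\sigma^2$ if both tails are heavy in the sense of Krein. One randomized region, valid in finite samples for every prior, meets all three thresholds. For an unobserved target and all $\sigma\ge1$, we also find the order of the optimal excess length once $\log K/r(\sigma)$ is large. It is $\sigma^2/\log K$ at a Student prior and $\sigma/(\log K)^{3/2}$ at a lognormal prior.

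## 1 Introduction

Suppose that a parameter varies between populations and that we want a confidence region for its value in one of them. The more alike the populations are, the more there is to gain from the others. It also becomes harder to see, through the sampling noise, how they differ. This paper locates the point at which the second effect overtakes the first.

We consider the hierarchical model
$$
\theta_0,\dots,\theta_K\overset{\text{iid}}{\sim}G,\qquad Y_k\mid\theta_k\sim N(\theta_k,s^2)\quad(1\le k\le K),\qquad Y_0\mid\theta_0\sim N(\theta_0,s_0^2),\tag{1}
$$
with independent errors and known standard errors. The target is $\theta_0$. Law, Bühlmann and Ritov (2023) speak of *transfer learning* when $Y_0$ is observed and of *distributional robustness* when it is not, a case that we encode as $s_0=\infty$. As in Morris (1983), coverage is averaged over parameters and data.

**Definition 1.** Let $0<\alpha<1$. A possibly randomized region $\mathcal I$ is *honest* if $\mathbb P_G(\theta_0\in\mathcal I)\ge1-\alpha$ for every distribution $G$ on $\mathbb R$.

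Let $G$ be the law of $\mu_n+\xi/a_n$, where $\xi$ has density $\nu$, and put $\sigma=a_ns$. This is the ratio of noise to heterogeneity. With $s\asymp n^{-1/2}$, the nonparametric results of Law et al. cover $a_n=o(\sqrt n)$ and $a_n=\sqrt n$, so $\sigma$ stays bounded. We continue to $\sigma\to\infty$. For $s_0=s$, the oracle region is then shorter than the classical interval by a factor of order $\sigma$. The range in which a valid procedure can collect this whole gain depends on the tails of $\nu$:

| Prior $\nu$ | Oracle length attainable if and only if |
|---|---|
| Gaussian, Laplace | $\sigma=K^{o(1)}$ |
| Lognormal | $\sigma=o\big((\log K)^{3/2}\big)$ |
| Student, Cauchy | $\sigma=o\big((\log K)^{1/2}\big)$ |

Each lower bound holds at the individual prior, even for a procedure designed to be short at that prior alone.

### 1.1 Existing Works and Our Contributions

Law et al. (2023) identify the oracle region, prove asymptotic coverage for plug-in versions, and ask whether these have the oracle's measure. Kim and Sen (2026) attain the oracle length at polynomial rates when the prior has a Gaussian component. Xie (2026) proves logarithmic minimax rates for posterior quantiles and conditional coverage. Chen, Deb and Ignatiadis (2026) allow approximately normal errors. In these works the noise does not grow relative to the prior. Armstrong, Kolesár and Plagborg-Møller (2022) obtain coverage from a fixed number of moments, at a loss of length that does not vanish.

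The closest result to ours is Theorem 3.3 of Delaigle and Meister (2008). For Gaussian errors with a common growing variance, it says that densities in a large Sobolev ball can be estimated consistently if and only if $\log K/\sigma^2\to\infty$. The scale $\sigma^2$, as a worst case for deconvolution, is therefore theirs. It is also known that light tails help (Meister, 2007; Wu and Yang, 2020), and our scale $\log\sigma$ rests on familiar moment matching.

We determine the threshold prior by prior. To our knowledge, the following are new: the intermediate threshold $\sigma^{2/3}$, the resulting classification of priors, an honest region that meets all three thresholds, and the rate $\sigma/(\log K)^{3/2}$, even for fixed $\sigma$.

Several tools are borrowed. Confining the prior by a Kolmogorov band follows Donoho (1988) and Ignatiadis and Wager (2022). Cancelling Gaussian noise by imaginary noise follows Stefanski (1989). Our perturbations start from the Hardy space proof of Krein's criterion for moment indeterminacy (Lin, 1997). On a half-line we add a damping factor matched to the noise level, which produces the exponent $2/3$.

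### 1.2 Organization

Section 2 rescales the model and explains where the three scales come from. Section 3 describes the oracle. Section 4 constructs the honest region and gives the thresholds and excess lengths. Section 5 allows approximately Gaussian estimators. All proofs, with their supporting lemmas, are in Section 6.

### 1.3 Notation

The quantities $K$ and $\sigma$ depend on an index $n$ that we usually suppress. We write $\lambda$ for Lebesgue measure, $\phi_\sigma$ for the $N(0,\sigma^2)$ density, and $Z,Z'$ for independent standard normal variables. A density is identified with its distribution. For a prior $G$, let $F_G$ be the distribution function of $Y_1$ in (1), and put $d(G,G')=\|F_G-F_{G'}\|_\infty$. Regions are jointly measurable in the point, the data and the randomization. Positive constants $c,C$ may depend on $\nu$ and $\alpha$, but never on $K$ or $\sigma$.

## 2 Gaussian One-Way Random Effects Model

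In the Gaussian one-way model with known error variance and equal source sample sizes, the group means are sufficient and follow (1). Our lower bounds for (1) therefore apply to procedures that use all individual observations.

We assume that $s_0/s$ is bounded away from zero. After the change of units $x\mapsto a_n(x-\mu_n)$, the model is
$$
\theta_k\overset{\text{iid}}{\sim}\nu,\qquad Y_k=\theta_k+\sigma Z_k\quad(k\ge1),\qquad Y_0=\theta_0+\sigma_0Z_0 .
$$
We state all results in these units. Except in Theorem 2, limits are taken with $\sigma\to\infty$, and hence $\sigma_0\to\infty$. The lower bounds allow the procedure to know $a_n$, $\mu_n$ and $\nu$. Our region uses none of them.

For the thresholds, the lower bounds need much less than honesty. The next definition uses the mode of convergence of rescaled priors from Section 5 of Law et al., without their additional condition on Fourier transforms.

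**Definition 2.** Regions $\mathcal I_n$ are *asymptotically valid* if $\liminf_n\mathbb P_{\nu_n}(\theta_0\in\mathcal I_n)\ge1-\alpha$ whenever densities $\nu_n$ converge in $L^2$ to a continuous density.

To motivate the three scales, take an entire function $g$ of moderate growth. Then $g(Y_k+i\sigma Z)$ is unbiased for $g(\theta_k)$, and its size is governed by
$$
\|g\|_\sigma=\sup_{z\in\mathbb C}|g(z)|\,e^{-|z|^2/(32\sigma^2)} .
$$
Maximizing over $|z|$ gives, for $u>0$,
$$
\|z^j\|_\sigma\le C_j\sigma^j,\qquad
\|g\|_\sigma\le e^{\frac32u^{4/3}\sigma^{2/3}}\ \text{ if }|g(z)|\le e^{u\sqrt{|z|}},\qquad
\|g\|_\sigma\le e^{8u^2\sigma^2}\ \text{ if }|g(z)|\le e^{u|z|}.\tag{2}
$$
Polynomials are cheap, but they identify only moment-determinate priors. The functions $e^{iuz}$ identify every prior, at a high cost. In between lie the entire functions $\cos(u\sqrt z)$, which suffice when one tail is light.

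## 3 Oracle Bayes

We evaluate length at priors of the following kind.

**Assumption 1.** The density $\nu$ is continuous and vanishes at infinity, the set $\{\nu>0\}$ is an interval, and $\int|x|^q\nu<\infty$ for some $q>0$. There is $\tau>0$ such that $S=\{\nu>\tau\}$ has $\nu(S)=1-\alpha$ and $\lambda\{\nu=\tau\}=0$.

The last condition excludes ties, which Law et al. show can already prevent lengths from converging to the oracle's. The set $S$ is their oracle Bayes region for an unobserved target. Put $L=\lambda(S)$. The following form of the Neyman–Pearson argument will be applied to the probability $h(x)$ that a region contains $x$.

**Proposition 1.** *Suppose Assumption 1 holds. Let $h:\mathbb R\to[0,1]$ be measurable with $\int h\nu\ge1-\alpha$, and put $\gamma=\int h-L$. Then, for every $t>0$,*
$$
0\le\int h\nu-(1-\alpha)\le\tau\gamma,\qquad \|h-1_S\|_1\le\lambda\{|\nu-\tau|\le t\}+\tau\gamma/t .
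$$

Thus $S$ is the unique shortest region, and nearly shortest regions are close to it. Because $\sigma_0\to\infty$, an oracle that also sees $Y_0$ has the same limiting length $L$; see the proof of Theorem 1. One benchmark therefore serves both settings.

## 4 Empirical Bayes

Let $\hat F$ be the empirical distribution function of $Y_1,\dots,Y_K$, and set
$$
\epsilon=2K^{-1/4}+\Delta,\qquad \beta=2K^{1/4}e^{-2\sqrt K},\qquad \mathcal G=\{G:\|F_G-\hat F\|_\infty<\epsilon\}.
$$
Here $\Delta=0$ until Section 5. Let $\mathcal H$ be the countable family of compactly supported, continuous, piecewise linear functions $h:\mathbb R\to[0,1]$ whose graphs have finitely many vertices, all rational. Call $h\in\mathcal H$ *feasible* if
$$
\int h\,dG\ge1-\alpha+\beta\quad\text{for all }G\in\mathcal G .
$$
In a fixed enumeration of $\mathcal H$, let $\hat h$ be the first feasible function whose integral is at most $1+1/K$ times the infimum over feasible functions. If $\beta>\alpha$ or no function is feasible, put $\hat h\equiv1$. With $U$ uniform on $(0,1)$ and independent of everything else, define
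$$
\mathcal I_{\rm EB}=\{x:\hat h(x)>U\}.
$$

Every continuous, compactly supported $h:\mathbb R\to[0,1]$ lies below members of $\mathcal H$ with integrals arbitrarily close to $\int h$. Our length bounds use only this property of $\mathcal H$, and it survives a change of units. The region can therefore be defined in the original units and analyzed in the rescaled ones. We make no claim about the cost of computing it.

**Proposition 2.** *The region $\mathcal I_{\rm EB}$ is well defined and honest for every $K$ and $\sigma$.*

### 4.1 Thresholds

We distinguish three kinds of prior and attach a scale $r(\sigma)$ to each.

- **(D)** All moments of $\nu$ are finite, and no other distribution on $\mathbb R$ has the same moments. Put $r(\sigma)=\log\sigma$.
- **(H1)** Possibly after a reflection, $\int_{-\infty}^0e^{c|x|}\nu(x)\,dx<\infty$ for some $c>0$, and $\int_{x_1}^\infty x^{-3/2}|\log\nu(x)|\,dx<\infty$ for some $x_1>0$. Put $r(\sigma)=\sigma^{2/3}$.
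- **(H2)** $\int_{\mathbb R}(1+x^2)^{-1}|\log\nu(x)|\,dx<\infty$. Put $r(\sigma)=\sigma^2$.

The logarithmic integrals are those of Krein's criterion on the half-line and on the line. The next two propositions show how accurately the marginal distribution must be known in order to determine the prior.

**Proposition 3.** *Suppose $\nu$ satisfies (D), (H1) or (H2). If $G_n$ are any distributions with $\log\{1/d(G_n,\nu)\}/r(\sigma)\to\infty$, then $G_n\to\nu$ weakly.*

**Proposition 4.** *Suppose Assumption 1 and one of (D), (H1), (H2) hold. For every $M>0$ there are densities $\nu_\sigma\le2\nu$, $\sigma\ge1$, such that*
$$
\|(\nu_\sigma-\nu)*\phi_\sigma\|_1\le C_M\,e^{-Mr(\sigma)} .
$$
*As $\sigma\to\infty$, they converge in $L^1$ and $L^2$ to a continuous density $\nu_\infty$ with $\nu_\infty(S)<1-\alpha$.*

Proposition 3 places no tail condition on $G_n$. This is why a region that protects against all priors can still profit from light tails of the true one.

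**Theorem 1.** *Suppose Assumption 1 and one of (D), (H1), (H2) hold, and let $\sigma\to\infty$.*

1. *If $\log K/r(\sigma)\to\infty$, then $\mathbb E_\nu\lambda(\mathcal I_{\rm EB}\,\triangle\,S)\to0$. In particular, $\mathbb E_\nu\lambda(\mathcal I_{\rm EB})\to L$.*
2. *Otherwise, no asymptotically valid regions $\mathcal I_n$ satisfy $\mathbb E_\nu\lambda(\mathcal I_n)\to L$, and none satisfy $\lambda(\mathcal I_n)\to L$ in $\mathbb P_\nu$-probability.*

The three conditions need not cover irregular tails, but they cover the whole scale of Weibull-type tails. Say that a tail has exponent $p_\pm\in(0,\infty)$ if $-\log\nu(\pm x)\asymp x^{p_\pm}$ as $x\to\infty$. Put $p_\pm=0$ if $-\log\nu(\pm x)=x^{o(1)}$, and $p_\pm=\infty$ if $\nu(\pm x)=0$ for large $x$.

**Corollary 1.** *Suppose Assumption 1 holds and both tails have exponents. Then the conclusions of Theorem 1 hold with*
$$
r(\sigma)=\begin{cases}
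\log\sigma&\text{if }\max(p_-,p_+)\ge1\text{ and }\min(p_-,p_+)\ge1/2,\\
\sigma^{2/3}&\text{if }\max(p_-,p_+)\ge1\text{ and }\min(p_-,p_+)<1/2,\\
\sigma^2&\text{if }\max(p_-,p_+)<1 .
\end{cases}
$$

**Example 1.** Let $\nu(x)\propto e^{-|x|^p}$. For $p\ge1$, any $K$ growing faster than every power of $\sigma$ suffices. For every $p<1$, even $K=\lceil e^{M\sigma^2}\rceil$ fails, whatever the constant $M$.

**Example 2.** A Gaussian prior has scale $\log\sigma$. Mixing in a lognormal component of any fixed positive weight changes the scale to $\sigma^{2/3}$, and a Student component changes it to $\sigma^2$. The oracle region barely moves when the weight is small. The threshold is set by tails that lie far outside it.

**Remark 1.** Under (D) and (H2), the density $\nu_\sigma$ that we construct does not depend on $\sigma$. Under (H1) it does. In that case our lower bound uses coverage along convergent sequences of priors, as in Definition 2, and not only at fixed priors.

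### 4.2 Excess Length

For heavy tails we can also say how quickly the oracle length is approached.

**Assumption 2.** The set $\{\nu=\tau\}$ consists of two points $x_-<x_+$, near which $\nu$ is continuously differentiable with nonzero derivative.

Then $S=(x_-,x_+)$. Student and lognormal densities satisfy Assumptions 1 and 2 for every $\alpha$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the target is unobserved. Suppose either that (H2) holds, and put $\rho=\sigma^2/\log K$, or that (H1) holds with $\nu$ supported on a half-line, and put $\rho=\sigma/(\log K)^{3/2}$. There are constants $c,C,C_0>0$ such that, for all $\sigma\ge1$ and $\log K\ge C_0r(\sigma)$,*
$$
c\rho\;\le\;\inf_{\mathcal I\text{ honest}}\mathbb E_\nu\lambda(\mathcal I)-L\;\le\;\mathbb E_\nu\lambda(\mathcal I_{\rm EB})-L\;\le\;C\rho .
$$

This result includes constant $\sigma\ge1$, which corresponds to the deconvolution regime of Law et al. There, honesty costs order $(\log K)^{-1}$ at a Student prior and order $(\log K)^{-3/2}$ at a lognormal prior. The same region attains both rates.

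## 5 Asymptotically Linear Estimators

Law et al. build their regions from general asymptotically linear estimators. When $\sigma\to\infty$, a remainder that is small relative to the standard error can exceed the heterogeneity. We therefore need a quantitative normal approximation.

**Assumption 3.** The pairs $(\theta_k,Y_k)$ are independent, and the $\theta_k$ have a common law. For a known $\Delta=\Delta_n\in[0,1]$ and all $k\ge1$,
$$
\sup_{x,y}\big|\mathbb P(Y_k\le y\mid\theta_k=x)-\mathbb P(x+\sigma Z\le y)\big|\le\Delta .
$$

The conditional laws are unknown and may vary with $k$, which accommodates fixed nuisance parameters. They may be discrete, and no smoothing noise is added. The target observation, if there is one, remains as in (1).

**Theorem 3.** *Under Assumption 3, $\mathcal I_{\rm EB}$ is honest. Suppose also that Assumption 1 and one of (D), (H1), (H2) hold, let $\sigma\to\infty$, and put $N=\min(K,1/\Delta)$.*

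1. *If $\log N/r(\sigma)\to\infty$, then $\lambda(\mathcal I_{\rm EB})\to L$ in $\mathbb P_\nu$-probability for all conditional laws satisfying Assumption 3.*
2. *Otherwise, no regions based on $Y_0,\dots,Y_K$ have both asymptotic validity and this convergence for all such conditional laws.*

For means of $m$ observations with known variance and a known bound on the standardized third absolute moment, the Berry–Esseen theorem gives $\Delta=\mathcal O(m^{-1/2})$. Then $\log\min(K,m)/r(\sigma)\to\infty$ suffices. The second part concerns procedures that know only the bound $\Delta$. It does not exclude gains from further knowledge of the estimator.

## 6 Proofs

We will twice use the cutoff $E_J(t)=e^{-t}\sum_{j<J}t^j/j!$, where $J\ge1$ is an integer. It satisfies
$$
0\le1-E_J(t)\le\min(1,t^J/J!)\quad(t\ge0),\qquad |E_J(t)|\le A^Je^{-\operatorname{Re}t+|t|/A}\quad(t\in\mathbb C,\ A\ge1).\tag{3}
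$$
The first is a Poisson tail bound. The second follows from $|t|^j\le A^J(|t|/A)^j$ for $j<J$.

**Proof of Proposition 1.** We may assume $\gamma<\infty$. Since $(h-1_S)(\tau-\nu)=|h-1_S|\,|\nu-\tau|$,
$$
\tau\gamma=\int|h-1_S|\,|\nu-\tau|+\Big\{\int h\nu-(1-\alpha)\Big\}.
$$
Both terms are nonnegative, which gives the first claim. For the second, split $\int|h-1_S|$ according to whether $|\nu-\tau|\le t$. ∎

**Proof of Proposition 2.** We argue under Assumption 3, which includes (1).

For each $G$, the statistic $\|F_G-\hat F\|_\infty$ is continuous in the data. So the set of data for which a given $h$ is infeasible is open. If $\mathcal G$ is empty, then $h=0$ is feasible. If $G\in\mathcal G$, then $G*\phi_t\in\mathcal G$ for small $t$. This prior has a bounded density, so the infimum of feasible integrals is positive. Hence $\hat h$ exists and is measurable.

Let $G$ be the true prior and $M=\lceil K^{1/4}\rceil$. We have $\|\mathbb E\hat F-F_G\|_\infty\le\Delta$. By Hoeffding's inequality, with probability at least $1-\beta$, the bound $|\hat F-F_G|<K^{-1/4}+\Delta$ holds at all the points $F_G^{-1}(j/M)$, $1\le j<M$. Monotonicity then gives $G\in\mathcal G$. Since $\theta_0$ is independent of $(\hat h,U)$, for $\beta\le\alpha$ we get
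$$
\mathbb P_G(\theta_0\in\mathcal I_{\rm EB})=\mathbb E\int\hat h\,dG\ge(1-\beta)(1-\alpha+\beta)\ge1-\alpha .
$$
For $\beta>\alpha$ the region is $\mathbb R$. ∎

**Lemma 1.** *Put $w_J(z)=E_J(z^2/(8\sigma^2))$. For every entire $g$ with $\|g\|_\sigma<\infty$ and all distributions $G,G'$,*
$$
\Big|\int g\,w_J\,d(G-G')\Big|\le C\,4^J\,\|g\|_\sigma\,d(G,G'),
$$
*where $C$ is an absolute constant.*

**Proof.** Let $f=gw_J$ and $M=4^J\|g\|_\sigma$. By (3) with $A=4$,
$$
|f(x+iy)|\le M\exp\Big(\frac{-x^2+3y^2}{16\sigma^2}\Big).
$$
So $\psi(x)=\mathbb Ef(x+i\sigma Z)$ is well defined and bounded. The law of $Z'+iZ$ is rotation invariant, and the mean value property gives $\mathbb E\psi(x+\sigma Z')=f(x)$.

Cauchy's estimate on circles of radius $\sigma$ yields
$$
|f'(x+iy)|\le\frac M\sigma\exp\Big(\frac{-(|x|-\sigma)_+^2+3(|y|+\sigma)^2}{16\sigma^2}\Big).
$$
Since $3/16<1/2$, it follows that $\|\psi'\|_1\le CM$. Integration by parts now gives
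$$
\Big|\int f\,d(G-G')\Big|=\Big|\int\psi\,d(F_G-F_{G'})\Big|\le\|\psi'\|_1\,d(G,G').\qquad∎
$$

**Proof of Proposition 3.** Let $dH_n=w_1\,dG_n$. On $\mathbb R$ we have $0\le w_1\le1$ and $w_1\to1$ pointwise. By Lemma 1 and dominated convergence,
$$
\int g\,dH_n\to\int g\,d\nu\tag{4}
$$
for every entire, $\nu$-integrable $g$ with $\|g\|_\sigma\le e^{\mathcal O(r(\sigma))}$. Taking $g=1$ shows that the mass of $H_n$ tends to one. It therefore suffices to prove that $H_n\to\nu$ vaguely.

Under (D), (2) shows that (4) applies to polynomials, and the method of moments finishes the proof. Under (H2) it applies to $e^{iuz}$ for all real $u$, and we use Lévy's continuity theorem.

Under (H1), reflect if necessary so that the left tail is light. Then (4) applies whenever $|g(z)|\le e^{u\sqrt{|z|}}$ for some $u$. In particular it applies to $\cos(u\sqrt z)$, which is at least $-1$ on $[0,\infty)$ and equals $\cosh(u\sqrt{|x|})$ at $x<0$. Hence
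$$
\sup_n\int_{x<0}\cosh(u\sqrt{|x|})\,dH_n<\infty\quad\text{for every }u>0.\tag{5}
$$
Let $H$ be a vague subsequential limit of $H_n$. For $t,V>0$, apply (4) to
$$
g_V(z)=\int_{-V}^V\cos(u\sqrt z)\,\phi_{\sqrt{2t}}(u)\,du .
$$
By the Riemann–Lebesgue lemma, $g_V(x)\to0$ as $x\to+\infty$. As $x\to-\infty$, $g_V(x)=o\{\cosh(2V\sqrt{|x|})\}$. By (5) we may pass to the vague limit, and obtain $\int g_V\,dH=\int g_V\,d\nu$.

As $V\to\infty$, $g_V(x)\to e^{-tx}$, boundedly for $x\ge0$ and monotonically for $x<0$. So $H$ and $\nu$ have the same finite two-sided Laplace transform for $0<t<c$. Thus $H=\nu$. ∎

For the rest of the paper, put
$$
\Lambda=\Lambda(u)=\begin{cases}u^{4/3}\sigma^{2/3}&\text{under (H1)},\\u^2\sigma^2&\text{under (H2)}.\end{cases}
$$
Note that $\Lambda\ge u$ when $u,\sigma\ge1$.

**Lemma 2.** *Suppose Assumption 1 and either (H1) or (H2) hold. For $u,\sigma\ge1$ there are continuous real functions $\delta_{u,\sigma}$ with $|\delta_{u,\sigma}|\le\nu/2$ and the following properties.*

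(a) *$\|\delta_{u,\sigma}*\phi_\sigma\|_1\le Ce^{-\Lambda/16}$, with $C$ independent of $u$ and $\sigma$.*

(b) *As $\sigma\to\infty$, $\delta_{u,\sigma}$ converges pointwise to a continuous function $\delta_u$, and $\int_S\delta_u<0$ for arbitrarily large $u$.*

(c) *Under Assumption 2, for every sufficiently large $u_0$ there is $u\in[u_0,2u_0]$ with $\int_S\delta_{u,\sigma}\le-c/u$ for all $\sigma\ge1$.*

**Proof.** We use outer functions (Garnett, 2007, Chapter II). Let $v>0$ be smooth, bounded and integrable, with $\int|\log v(t)|/(1+t^2)\,dt<\infty$. Then
$$
W(z)=\exp\Big\{\frac1{\pi i}\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\log v(t)\,dt\Big\}
$$
is analytic in the upper half-plane. Since $\log v$ is smooth, $W$ extends continuously to $\mathbb R$, where it is smooth and $|W|=v$. By Jensen's inequality, $|W|$ is at most the Poisson integral of $v$. So $W$ is bounded and
$$
\int|W(t+ib)|\,dt\le\|v\|_1\quad(b\ge0).\tag{6}
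$$
If $v$ is even, then $W(-t)=\overline{W(t)}$ for real $t$.

*Case (H2).* Here $\nu>0$ everywhere. Choose a smooth $v$ with $\nu/4\le v\le\nu/2$, and put
$$
I(u)=\int_SW(t)e^{iut}\,dt,\qquad \delta_{u,\sigma}(x)=\delta_u(x)=\operatorname{Re}\{\omega W(x)e^{iux}\},
$$
where $|\omega|=1$ and $\omega I(u)=-|I(u)|$. In $\int W(t)e^{iut}\phi_\sigma(y-t)\,dt$, move the contour to $\mathbb R+ib$. Taking absolute values, integrating over $y$ and using (6) gives
$$
\|\delta_u*\phi_\sigma\|_1\le\|v\|_1\exp\{-ub+b^2/(2\sigma^2)\}.
$$
The choice $b=u\sigma^2$ proves (a).

We have $\int_S\delta_u=-|I(u)|$. The function $I$ is the Fourier transform of a nonzero function with compact support, so its zeros are isolated. This proves (b). Under Assumption 2, integration by parts gives
$$
I(u)=\frac{W(x_+)e^{iux_+}-W(x_-)e^{iux_-}}{iu}+\mathcal O(u^{-2}).
$$
The numerator has modulus $v(x_+)+v(x_-)$ along an arithmetic progression of $u$. This proves (c).

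*Case (H1).* Reflect and translate so that the heavy tail is on the right and $0\in S$. Then $\nu>0$ on $[0,\infty)$. Choose a smooth even $v$ with $\nu(t^2)/2\le v(t)\le\nu(t^2)$. The substitution $x=t^2$ shows that $v$ is integrable and, by (H1), that its logarithmic integral is finite.

Put $W_1(z)=W(z)z^2/(z+i)^2$. Then $|W_1|\le|W|$ in the closed upper half-plane, and for real $t$,
$$
W_1(-t)=\overline{W_1(t)},\qquad |W_1(t)|\le\frac{t^2}{1+t^2}\,\nu(t^2).
$$
The integral $I(u)=\int_{\{t:\,t^2\in S\}}W_1(t)e^{iut}\,dt$ is therefore real. Choose $\omega=\pm1$ with $\omega I(u)=-|I(u)|$, and set
$$
b=\tfrac12(u\sigma^2)^{1/3},\qquad T=4b^2/\sigma^2,\qquad J=\lceil\Lambda/16\rceil .
$$
Define, for $x>0$,
$$
\delta_u(x)=\omega\,x^{-1/2}\operatorname{Re}\{W_1(\sqrt x)e^{iu\sqrt x}\},\qquad \delta_{u,\sigma}(x)=\delta_u(x)\,E_J(Tx),
$$
and let both vanish for $x\le0$. They are continuous and bounded in absolute value by $\nu/2$. Substituting $x=t^2$ and using the symmetry of $W_1$ gives $\int_S\delta_u=-|I(u)|$ and
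$$
(\delta_{u,\sigma}*\phi_\sigma)(y)=\omega\int_{\mathbb R}W_1(t)\,e^{iut}\,E_J(Tt^2)\,\phi_\sigma(y-t^2)\,dt .
$$

At points $t+ib'$ with $0\le b'\le b$, the integrand is at most $\exp\{-t^4/(2\sigma^2)+\mathcal O(t^2)\}$ in modulus as $|t|\to\infty$. So we may move the contour to $\zeta=t+ib$. On this line $|e^{iu\zeta}|=e^{-ub}$. By (3) with $A=2$ and a direct calculation,
$$
|E_J(T\zeta^2)|\le2^J\exp\Big(-\frac{2b^2t^2}{\sigma^2}+\frac{6b^4}{\sigma^2}\Big),\qquad
|\phi_\sigma(y-\zeta^2)|=\exp\Big(\frac{2b^2t^2}{\sigma^2}\Big)\phi_\sigma(y-t^2+b^2).
$$
The terms $2b^2t^2/\sigma^2$ cancel, which is the reason for the choice of $T$. Integrate over $y$ and use (6). Since $ub=\Lambda/2$ and $6b^4/\sigma^2=3\Lambda/8$,
$$
\|\delta_{u,\sigma}*\phi_\sigma\|_1\le\|v\|_1\,2^Je^{-\Lambda/8}\le2\|v\|_1e^{-\Lambda/16}.
$$
This proves (a).

Next, $T=(u/\sigma)^{2/3}\le\sqrt\Lambda$. By (3) and $J!\ge(J/e)^J$,
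$$
1-E_J(Tx)\le(16ex/\sqrt\Lambda)^J\quad(x\ge0).\tag{7}
$$
So $\delta_{u,\sigma}\to\delta_u$ pointwise. As before, $I$ has isolated zeros, which proves (b). Under Assumption 2, with $t_+=\sqrt{x_+}>0$,
$$
I(u)=\frac2u\operatorname{Im}\{W_1(t_+)e^{iut_+}\}+\mathcal O(u^{-2}).
$$
Thus $|I(u)|\ge c/u$ for all large $u$ in an arithmetic progression. By (7), $\int_S|\delta_{u,\sigma}-\delta_u|\le2^{-u/16}$ for large $u$, uniformly in $\sigma\ge1$. This proves (c). ∎

To each $\delta=\delta_{u,\sigma}$ we associate
$$
\nu^\delta=\Big(1-\int\delta\Big)\nu+\delta .
$$
Since $|\delta|\le\nu/2$, this is a density bounded by $2\nu$. Since $\int\delta=\int\delta*\phi_\sigma$,
$$
\Big|\int\delta\Big|\le\|\delta*\phi_\sigma\|_1,\qquad \|(\nu^\delta-\nu)*\phi_\sigma\|_1\le2\|\delta*\phi_\sigma\|_1 .\tag{8}
$$

**Proof of Proposition 4.** Under (H1) or (H2), fix $u$ with $\int_S\delta_u<0$, so large that $\Lambda/16\ge Mr(\sigma)$. Take $\nu_\sigma=\nu^{\delta_{u,\sigma}}$. Lemma 2 and (8) give the stated bound, and pointwise convergence to $\nu_\infty=\nu+\delta_u$. Domination by $2\nu\in L^1\cap L^2$ gives convergence in both norms.

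Under (D), fix an integer $j\ge M$. The function $1_S$ is not almost everywhere equal to a polynomial on the open interval $\{\nu>0\}$. Hence some smooth $f$ with compact support in this interval has $\int_Sf^{(j)}<0$. Scale it so that $|f^{(j)}|\le\nu$, and take $\nu_\sigma=\nu_\infty=\nu+f^{(j)}$. Then $\|f^{(j)}*\phi_\sigma\|_1\le\|f\|_1\|\phi_\sigma^{(j)}\|_1\le C_M\sigma^{-j}$. ∎

**Lemma 3.** *Suppose Assumption 1 holds, the prior is $\nu$, and $\sigma\ge1$. Let $h:\mathbb R\to[0,1]$ be continuous with compact support, and suppose that $\int h\,dG\ge1-\alpha+\beta$ whenever $d(G,\nu)\le2\epsilon$. Then $\int\hat h\le(1+1/K)\int h$ on the event $\{\nu\in\mathcal G\}$. If moreover $\Delta=0$ and $K\ge C$, then*
$$
\mathbb E_\nu\lambda(\mathcal I_{\rm EB})\le(1+1/K)\int h+C\sigma\sqrt\beta .
$$

**Proof.** If $\nu\in\mathcal G$, every $G\in\mathcal G$ has $d(G,\nu)\le2\epsilon$. So every majorant of $h$ in $\mathcal H$ is feasible, which gives the first claim.

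For the second, let $R$ be the $\lceil(1-\alpha/4)K\rceil$-th smallest of $|Y_1|,\dots,|Y_K|$. For any $G\in\mathcal G$, symmetry of the noise gives
$$
G\{|x|>R\}\le2\{1-F_G(R)+F_G(-R)\}\le\alpha/2+4\epsilon\le\alpha-\beta
$$
once $K$ is large. Hence $\int\hat h\le4R$ for all data.

Markov's inequality gives $\mathbb P(|Y_1|>t)\le(C\sigma/t)^q$. If $R>t$, at least $\alpha K/4$ of the $|Y_k|$ exceed $t$. Thus $\mathbb P(R>t)\le2^K(C\sigma/t)^{q\alpha K/4}$ for $t\ge C\sigma$, and $\mathbb ER^2\le C\sigma^2$ for large $K$. Finally, $\mathbb E\lambda(\mathcal I_{\rm EB})=\mathbb E\int\hat h$. By Cauchy–Schwarz, the event $\{\nu\notin\mathcal G\}$ contributes at most $C\sigma\sqrt\beta$. ∎

**Proof of Theorem 1.** *Part 1.* Fix $\eta>0$, and let $h(x)=\{1-\operatorname{dist}(x,S)/t\}_+$. The closure of $S$ is compact and has measure $L$, so $\int h\le L+\eta$ for small $t$. Also $\int h\nu>1-\alpha$, because $\nu$ is positive just beyond $\sup S$.

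Since $\log\{1/(2\epsilon)\}/r(\sigma)\to\infty$, Proposition 3 gives
$$
\inf\Big\{\int h\,dG:\ d(G,\nu)\le2\epsilon\Big\}\to\int h\nu .
$$
So Lemma 3 applies for large $n$. Eventually $\sigma\le K$, so $\sigma\sqrt\beta\to0$. As $\eta$ was arbitrary, $\limsup\mathbb E_\nu\lambda(\mathcal I_{\rm EB})\le L$.

Now apply Proposition 1 to $\mathbb E\hat h$. Since $\lambda\{|\nu-\tau|\le t\}\to0$ as $t\to0$, we get $\mathbb E\lambda(\mathcal I_{\rm EB}\triangle S)=\|\mathbb E\hat h-1_S\|_1\to0$.

*Part 2.* Pass to a subsequence on which $\log K\le Mr(\sigma)$, and take $\nu_\sigma$ from Proposition 4 with $M+1$ in place of $M$. Let $Q$ be the law under which the data are independent, $Y_1,\dots,Y_K$ have density $\nu*\phi_\sigma$, and $Y_0$, if present, is $N(0,\sigma_0^2)$.

For either prior $\nu'\in\{\nu,\nu_\sigma\}$, the total variation distance between the joint law of $\theta_0$ and the data, and the product $\nu'\otimes Q$, is at most
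$$
K\|(\nu_\sigma-\nu)*\phi_\sigma\|_1+2\int\min(1,|x|/\sigma_0)\,\nu(x)\,dx\to0 .\tag{9}
$$
Let $\mathcal I_n$ be asymptotically valid, and put $h_n(x)=Q(x\in\mathcal I_n)$, averaging also over any randomization. Along a further subsequence, $h_n$ converges weak-* in $L^\infty$ to some $h$ with $0\le h\le1$. By (9), validity and the $L^1$ convergence of $\nu_\sigma$,
$$
\int h\nu\ge1-\alpha,\qquad\int h\nu_\infty\ge1-\alpha,\qquad\int_Bh=\lim\mathbb E_\nu\lambda(\mathcal I_n\cap B)\tag{10}
$$
for every bounded interval $B$. Either form of convergence to $L$ would imply $\int h\le L$. Proposition 1 would then force $h=1_S$ almost everywhere, contradicting $\nu_\infty(S)<1-\alpha$.

The first and third statements of (10) need only coverage under $\nu$, and no condition on $K$. With Proposition 1, they show that the oracle's minimal expected length tends to $L$, as stated in Section 3. ∎

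The next lemma is a variant of Hardy's criterion (see Lin, 2017). We include a proof for completeness.

**Lemma 4.** *If $\int_{x<0}e^{c|x|}d\nu+\int e^{c\sqrt{|x|}}d\nu<\infty$ for some $c>0$, then $\nu$ satisfies (D).*

**Proof.** Let $G$ have the same moments as $\nu$. For $j\ge1$,
$$
\int|x|^jdG\le\Big(\int x^{2j}d\nu\Big)^{1/2}\le\{C^j(4j)!\}^{1/2}\le(4\sqrt C)^j(2j)! .
$$
So $e^{c'\sqrt{|x|}}$ is integrable under both laws for some $c'>0$. Termwise integration gives
$$
\int\cos(u\sqrt x)\,dG=\int\cos(u\sqrt x)\,d\nu\tag{11}
$$
for $|u|<c'$.

The integrals over $x\ge0$ are analytic in the strip $|\operatorname{Im}u|<c'$, and the $\nu$-integral over $x<0$ is entire. So $\int_{x<0}\cosh(u\sqrt{|x|})\,dG$ continues analytically to the strip. Its Taylor coefficients are nonnegative. By Pringsheim's theorem, a finite radius of convergence would be a singular point on the positive axis, so the radius is infinite. Hence (11) holds for all real $u$.

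Integrating (11) against $\phi_{\sqrt{2t}}(u)$ gives $\int e^{-tx}dG=\int e^{-tx}d\nu<\infty$ for $0<t<c$. Thus $G=\nu$. ∎

**Proof of Corollary 1.** In the first case, Lemma 4 gives (D), after a reflection if necessary. In the other two cases, (H1) and (H2) follow directly from the definitions, since $\nu$ is continuous and $\{\nu>0\}$ is an interval. ∎

**Lemma 5.** *In the setting of Theorem 2, under (H1) reflect and translate so that $\nu$ is supported in $[1,\infty)$. For all large $u$ there is an entire function $g$, real and at most one on $\mathbb R$, whose positive part $g_+$ is supported in a bounded set not depending on $u$, such that for all $\sigma\ge1$,*
$$
\int g_+\le L+Cu^{-2},\qquad\int g\nu\ge1-\alpha+u^{-2},\qquad\|g\|_\sigma\le Ce^{8\Lambda}.
$$

**Proof.** Let $\kappa(z)=c_0\sin^4(z/4)/z^4$ be the Jackson kernel, normalized to be a density on $\mathbb R$. It has mean zero and finite variance, and $|\kappa(z)|\le Ce^{|\operatorname{Im}z|}(1+|z|)^{-4}$. For an interval $B$ of bounded length, put $\chi(z)=\int_Bu\,\kappa(u(z-t))\,dt$. Then $0\le\chi\le1$ on $\mathbb R$, $\int\chi=\lambda(B)$, and
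$$
|\chi(z)|\le Ce^{u|\operatorname{Im}z|}\min\{1,\ u^{-3}\operatorname{dist}(z,B)^{-4}\}.\tag{12}
$$
Let $f$ be a density that is Lipschitz near the endpoints of $B$. Then $P(t)=\int_{B+t}f$ satisfies $|P(t)-P(0)-tP'(0)|\le Ct^2$ for all $t$. Averaging against $u\kappa(ut)$ gives
$$
\int\chi f\ge\int_Bf-Cu^{-2}.\tag{13}
$$
The constant is uniform under small changes of the endpoints.

Under (H2), take $B=(x_-,x_++Du^{-2})$ and $g=\chi-u^{-2}$. For large $u$, $\nu(B)\ge1-\alpha+D\tau u^{-2}/2$. With $D$ a large constant, all claims follow from (2), (12) and (13).

Under (H1), take $B=(\sqrt{x_-},\sqrt{x_+}+Du^{-2})\subset[1,\infty)$ and define $g$ by
$$
g(z^2)=\chi(z)+\chi(-z)-u^{-2}\{2+\cos(uz)\}.
$$
The right side is even, so $g$ is entire, and $|g(z)|\le Ce^{u\sqrt{|z|}}$. The norm bound follows from (2).

For real $y$, (12) gives $|\chi(\pm iy)|\le Cu^{-3}e^{u|y|}$. For large $u$, the term $u^{-2}\cosh(uy)$ dominates, so $g\le0$ on the negative axis. For $t\ge0$, (12) gives $\chi(-t)\le u^{-2}/2$, and so
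$$
\chi(t)-3u^{-2}\le g(t^2)\le\chi(t)-u^{-2}/2 .
$$
The upper bound and (12) show that $g\le1$ and that $g_+$ has uniformly bounded support. Since $\kappa$ has mean zero,
$$
\int g_+\le\int_0^\infty2t\chi(t)\,dt=\int_B2t\,dt+\int_{-\infty}^02|t|\chi(t)\,dt\le L+Cu^{-2}.
$$
The lower bound and (13), applied to $f(t)=2t\nu(t^2)1_{\{t>0\}}$, give $\int g\nu\ge1-\alpha+u^{-2}$ when $D$ is a large constant. ∎

**Proof of Theorem 2.** If $\Lambda(u)$ is a fixed multiple of $\log K$, then $u^{-2}\asymp\rho$, and $u$ is as large as we wish when $C_0$ is large.

*Lower bound.* Let $\mathcal I$ be honest. Put $h(x)=\mathbb P_\nu(x\in\mathcal I)$ and $\gamma=\mathbb E_\nu\lambda(\mathcal I)-L=\int h-L$. We may assume $\gamma\le1$. Since the target is unobserved, $\int h\nu\ge1-\alpha$. Assumption 2 gives $\lambda\{|\nu-\tau|\le t\}\le Ct$ for $t\le\tau/2$. Proposition 1 then yields $\|h-1_S\|_1\le C\sqrt\gamma$.

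Define $u_0$ by $\Lambda(u_0)=32\log K$, and take $u$ and $\delta=\delta_{u,\sigma}$ from Lemma 2(c). Put $\eta=\|\delta*\phi_\sigma\|_1$. By Lemma 2(a), $K\eta\le Ce^{-\Lambda(u)/32}\le Ce^{-u/32}$.

Honesty at $\nu^\delta$ and (8) give $\int h\nu^\delta\ge1-\alpha-K\eta$. By (8) and Proposition 1, it follows that $-\int h\delta\le\tau\gamma+2K\eta$. Since $|\delta|\le\nu/2$ is bounded,
$$
\frac cu\le-\int_S\delta\le-\int h\delta+C\sqrt\gamma\le C\sqrt\gamma+Ce^{-u/32}.
$$
For large $u$ this gives $\gamma\ge cu^{-2}\ge c\rho$.

*Upper bound.* Define $u$ by $\Lambda(u)=(\log K)/48$, take $g$ from Lemma 5, and let $J=\lceil u\rceil$. Then $4^J\le e^{3\Lambda}$ and $\epsilon=2e^{-12\Lambda}$. On $\mathbb R$ we have $g_+\ge gw_J$. By (3), $1-w_J\le C^J/J!$ on the support of $g_+$. Whenever $d(G,\nu)\le2\epsilon$, Lemma 1 therefore gives
$$
\int g_+\,dG\ge\int gw_J\,d\nu-Ce^{-\Lambda}\ge1-\alpha+u^{-2}-C^J/J!-Ce^{-u}.
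$$
Since $u\le\log K$, the right side exceeds $1-\alpha+\beta$ for large $u$. Lemma 3 with $h=g_+$ gives
$$
\mathbb E_\nu\lambda(\mathcal I_{\rm EB})\le(1+1/K)(L+Cu^{-2})+C\sigma\sqrt\beta .
$$
For $C_0\ge1$ we have $\sigma\le(\log K)^{3/2}$. So $1/K$ and $\sigma\sqrt\beta$ are both $\mathcal O(u^{-2})$. ∎

**Proof of Theorem 3.** Honesty was shown in the proof of Proposition 2.

*Part 1.* We have $\epsilon\le3N^{-1/4}$. As in the proof of Theorem 1, Proposition 3 and the first claim of Lemma 3 give $\int\hat h\le L+o(1)$ on $\{\nu\in\mathcal G\}$. On this event, whose probability tends to one, also $\int\hat h\nu\ge1-\alpha$. Proposition 1 gives $\|\hat h-1_S\|_1\to0$ in probability. This norm is the conditional mean of $\lambda(\mathcal I_{\rm EB}\triangle S)$ given the data, and the claim follows.

*Part 2.* Along a subsequence, either $\log K\le Mr(\sigma)$ or $\Delta\ge e^{-Mr(\sigma)}$, for some $M$. Theorem 1 covers the first case.

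In the second case we use the contamination argument of Chen, Gao and Ren (2018). Take $\nu_\sigma$ from Proposition 4 with $M+1$ in place of $M$. Put $f=\nu*\phi_\sigma$, $\tilde f=\nu_\sigma*\phi_\sigma$ and $t=\|f-\tilde f\|_1/2$. Eventually $t\le\Delta$ along the subsequence. Under the priors $\nu$ and $\nu_\sigma$, respectively, give each source estimator the conditional density
$$
\frac{\phi_\sigma(y-\theta_k)+(\tilde f-f)_+(y)}{1+t}\qquad\text{and}\qquad\frac{\phi_\sigma(y-\theta_k)+(f-\tilde f)_+(y)}{1+t}.
$$
Both satisfy Assumption 3. Both describe asymptotically linear estimators, since they equal a Gaussian sample mean with probability tending to one. Both give the marginal density $\max(f,\tilde f)/(1+t)$.

Use this marginal density to define $Q$ in the proof of Theorem 1. The first term of (9) disappears, and the rest of that proof applies unchanged. ∎
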